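\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\boldsymbol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf\large Total Positivity in Hankel Transform Goodness-of-Fit Testing:\\ The Gamma Distributions and the Wallach Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjicosta and Richards (2018) tested fit to the gamma distributions with known shape $\alpha$ by means of the Hankel transform of order $\nu=\alpha-1$. They deduced from total positivity that the limiting covariance operator has simple eigenvalues and oscillating eigenfunctions. We determine how far these properties extend to all orders $\nu\ge-1/2$ and to all weight measures with finite moments and infinite support. Let $\theta=\nu+1-\alpha$. We prove that the covariance kernel is totally positive of order $r$ if and only if $\theta$ lies in the Wallach set $\{0,1,\ldots,r-1\}\cup(r-1,\infty)$. In that case, for every weight, the $r$ largest eigenvalues are simple and their eigenfunctions have the oscillation property on $(0,\infty)$. Otherwise that oscillation property fails for every weight, and adding at most $2r$ suitable point masses to any weight makes one of the $r$ largest eigenvalues multiple. If $\theta$ is positive and not an integer, finitely many point masses produce eigenvalues of arbitrarily large multiplicity. For the original gamma weight, we also ask whether, for all $k$, the first $k$ components of the statistic detect every alternative density with finite mean that crosses the null density of the same mean at most $k+1$ times. They do so if and only if $\nu-\alpha$ is a positive integer.
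\end{abstract}

\tableofcontents

\section{Introduction}

Weighted $L^2$ statistics built from empirical integral transforms are now standard tools for testing goodness-of-fit. Their null distributions and local efficiencies depend on the spectrum of a covariance operator, which usually is accessible only numerically \cite{EJM}. Structural results on such spectra are therefore of particular value.

Baringhaus and Taherizadeh \cite{BT} introduced a test of exponentiality based on the Hankel transform. Hadjicosta and Richards \cite{HR} defined, for the gamma distributions with known shape $\alpha$, a statistic for every order $\nu\ge-1/2$ of that transform. They then specialized to $\nu=\alpha-1$ and a gamma weight, for which the calculations are explicit. In that case they showed that the covariance kernel is totally positive, and concluded that the eigenvalues are simple and that the eigenfunctions have an oscillation property \cite[Section 3.4]{HR}.

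Related results have since been obtained for tests of normality. Gkoumas, Papadatos, and Trevezas \cite{GPT} proved that the positive eigenvalues of the univariate Epps--Pulley test are simple. Ebner, Edelmann, Henze, Ouimet, and Richards \cite{EEHOR} found the spectrum of the BHEP test in every dimension $d$ and showed that its radial eigenvalues are simple. Their radial kernel is again the case $\nu=\alpha-1$, with $\alpha=d/2$. We know of no published result of this kind for other orders.

In this paper, we find all orders for which the conclusions of \cite{HR} persist. Set
\begin{equation}\label{wallach}
\theta=\nu+1-\alpha,\qquad \cW_r=\bN_0\cup[r-1,\infty),
\end{equation}
where $\bN_0=\{0,1,2,\ldots\}$. The set $\cW_r$ is the Wallach set of the cone of $r\times r$ positive definite Hermitian matrices \cite{FK}. Although our testing problem is univariate, it is the condition $\theta\in\cW_r$ that governs the first $r$ eigenvalues and eigenfunctions. In particular, the full conclusions of \cite{HR} hold for the orders $\alpha-1,\alpha,\alpha+1,\ldots$ with every admissible weight, and for any other order with no admissible weight. Here, admissible means having infinite support and finite moments of all orders.

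The positive results rest on a theorem of Karlin \cite{Karlin64,Karlin} on truncated powers, together with the classical method of Kellogg and of Gantmacher and Krein; see \cite{Pinkus}. Most of our work concerns the negative results. Khare \cite{Khare} proved the converse of Karlin's theorem, but this does not settle our problem, because a composition of kernels can be totally positive when its factors are not. The closest counterexample that we know is due to Andrews and Chen \cite{AC}, who found a nonlocal Schr\"odinger operator whose second eigenfunction changes sign twice.

Section \ref{sec:prelim} collects the required facts on Hankel transforms and total positivity. In Section \ref{sec:cov}, we prove that $\theta\in\cW_r$ is equivalent to total positivity of order $r$, to the simplicity of the $r$ largest eigenvalues for every admissible weight, and to the oscillation of the first $r$ eigenfunctions for even one admissible weight.

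In Section \ref{sec:mult}, we obtain a dichotomy for $\theta\ge0$. If $\theta$ is an integer then all positive eigenvalues are simple for every admissible weight. If it is not, then there is no bound on their multiplicities as the weight varies.

Section \ref{sec:comp} gives a consequence for power, using the gamma weight of \cite{HR}. We determine the orders for which the leading components of the statistic detect all alternative densities that have finite mean and cross the null density a limited number of times. The answer is the Wallach set shifted by $2$. Thus the order $\alpha+1$ has the best possible property of this kind, while the order $\alpha-1$ lacks it already for the first component.

\section{Hankel Transforms and Total Positivity}\label{sec:prelim}

\subsection{Preliminary notation and results}

Throughout, $\alpha>0$, $\nu\ge-1/2$, and $\theta$ is given by (\ref{wallach}). We write $P_0$ for the $Gamma(\alpha,1)$ distribution, $p_0$ for its density, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_0)$. The second parameter of a gamma distribution is its rate. We set $x_+^a=x^a$ for $x>0$ and $x_+^a=0$ for $x\le0$. The letter $C$ denotes positive constants.

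The classical formulas that we use can be found in \cite[Chapters 10, 13, 15, 18]{NIST}. Let
$$
\cJ_\nu(z)=\Gamma(\nu+1)z^{-\nu/2}J_\nu(2\sqrt z)=\sum_{k=0}^\infty\frac{(-z)^k}{k!\,(\nu+1)_k}.
$$
For $z\ge0$,
\begin{equation}\label{bessel}
|\cJ_\nu|\le1,\qquad \cJ_\nu'=-\frac{\cJ_{\nu+1}}{\nu+1},\qquad z\cJ_\nu''+(\nu+1)\cJ_\nu'=-\cJ_\nu,
\end{equation}
so every derivative of $\cJ_\nu$ is bounded on $[0,\infty)$. As $z\to\infty$,
\begin{equation}\label{besselasy}
\cJ_\nu(z)=Cz^{-\nu/2-1/4}\big[\cos\big(2\sqrt z-(2\nu+1)\pi/4\big)+o(1)\big].
\end{equation}
The Hankel transform of $P_0$ is
$$
H(t)=\int_0^\infty\cJ_\nu(tx)\dd P_0(x)={}_1F_1(\alpha;\nu+1;-t).
$$
If $\theta\ge0$ then
\begin{equation}\label{beta}
H(t)=E\,e^{-tB},
\end{equation}
where $B\sim Beta(\alpha,\theta)$ for $\theta>0$, and $B=1$ for $\theta=0$. For $a,b>0$, we have the asymptotic expansion
\begin{equation}\label{kummerasy}
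{}_1F_1(a;b;-t)\sim\Gamma(b)\sum_{k=0}^\infty\frac{(-1)^k(a)_k}{k!\,\Gamma(b-a-k)}\,t^{-a-k},\qquad t\to\infty,
\end{equation}
where $1/\Gamma$ is zero at the poles of $\Gamma$. Hence $H(t)$ and $tH'(t)$ are $O(t^{-\alpha})$.

\subsection{Hankel transforms at infinity}

\begin{lemma}\label{lem:tail}
Let $f\in C^\infty[0,\infty)$, and suppose that $f$ and each of its derivatives grow at most polynomially. Let $\sum a_kx^k$ be the Taylor series of $e^{-x}f(x)$ at $0$, and let $F(t)=\int_0^\infty\cJ_\nu(tx)f(x)\dd P_0(x)$.

(i) As $t\to\infty$,
$$
F(t)\sim\Gamma(\nu+1)\sum_{k=0}^\infty\frac{(\alpha)_k\,a_k}{\Gamma(\theta-k)}\,t^{-\alpha-k}.
$$

(ii) If $\theta<0$ then either $F\equiv0$ or $F$ takes both signs on $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) For $f(x)=x^l$ we have $F(t)=(\alpha)_l\,{}_1F_1(\alpha+l;\nu+1;-t)$, and the claim is (\ref{kummerasy}). After subtracting a Taylor polynomial from $f$, it suffices to show that $F(t)=O(t^{-N})$ when $f$ vanishes to order $N\ge1$ at $0$. Let $g=fp_0$. The differential equation in (\ref{bessel}) and integration by parts give
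$$
-t\int_0^\infty\cJ_\nu(tx)g(x)\dd x=\int_0^\infty\cJ_\nu(tx)\big[(xg)''-(\nu+1)g'\big]\dd x.
$$
The expression in brackets has the same form as $g$, with $N-1$ in place of $N$. Repeating this step $N$ times proves the claim.

(ii) For $\epsilon>0$, we have $\int_0^\infty\cJ_\nu(tx)t^\nu e^{-\epsilon t}\dd t=\Gamma(\nu+1)\epsilon^{-\nu-1}e^{-x/\epsilon}$. Therefore
$$
\int_0^\infty F(t)t^\nu e^{-\epsilon t}\dd t=O(\epsilon^{\alpha-\nu-1})=O(\epsilon^{-\theta}),
$$
which tends to $0$ with $\epsilon$. If $F$ has one sign then $F\equiv0$ by monotone convergence.
\end{proof}

Define
\begin{equation}\label{K0}
K_0(s,t)=\int_0^\infty\cJ_\nu(sx)\cJ_\nu(tx)\dd P_0(x).
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\theta>0$ and $s,t>0$. As $L\to\infty$, $L^\alpha K_0(Ls,Lt)$ converges to
\begin{equation}\label{R}
R(s,t)=\frac{\Gamma(\nu+1)^2}{\Gamma(\alpha)\Gamma(\theta)^2}\,(st)^{-\nu}\int_0^\infty(s-y)_+^{\theta-1}(t-y)_+^{\theta-1}y^{\alpha-1}\dd y,
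\end{equation}
which is infinite exactly when $s=t$ and $\theta\le1/2$. For $s<t$,
\begin{equation}\label{R2F1}
R(s,t)=\frac{\Gamma(\nu+1)}{\Gamma(\theta)}\,t^{-\alpha}\,{}_2F_1(\alpha,1-\theta;\nu+1;s/t).
\end{equation}
\end{lemma}

\begin{proof}
By a change of variable,
$$
L^\alpha K_0(Ls,Lt)=\frac1{\Gamma(\alpha)}\int_0^\infty\cJ_\nu(sx)\cJ_\nu(tx)x^{\alpha-1}e^{-x/L}\dd x.
$$
Let $s<t$. Without the factor $e^{-x/L}$, the right-hand side is a convergent improper Weber--Schafheitlin integral, whose value is the right-hand side of (\ref{R2F1}); see \cite[(10.22.56)]{NIST}, with exponent $\lambda=2\theta-1\in(-1,2\nu+1)$. Abel's theorem gives the convergence, and Euler's integral for ${}_2F_1$ identifies (\ref{R2F1}) with (\ref{R}).

For $s=t$, we apply monotone convergence. If $\theta\le1/2$ then the limit is infinite by (\ref{besselasy}). If $\theta>1/2$ then the limiting integral converges absolutely and is continuous in $(s,t)$, as is (\ref{R}). Hence the two agree also on the diagonal.
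\end{proof}

\subsection{Totally positive kernels}

Let $\Delta_k=\{\bs t:0<t_1<\cdots<t_k\}$. For a kernel $M$, we write $M[\bs s,\bs t]=\det(M(s_i,t_j))$. The kernel is \emph{totally positive of order $r$} (TP$_r$) if $M[\bs s,\bs t]\ge0$ for all increasing $k$-tuples with $k\le r$. It is STP$_r$ if these inequalities are strict. We use repeatedly the composition formula \cite{Karlin},
\begin{equation}\label{comp}
\det\Big(\int a_ib_j\dd\mu\Big)=\int_{\Delta_k}\det\big(a_i(y_j)\big)\det\big(b_i(y_j)\big)\dd\mu^{\otimes k}(\bs y),
\end{equation}
whose discrete form is the Cauchy--Binet formula. We also use the fact that $\det(t_j^{a_i})>0$ for $\bs t\in\Delta_k$ and real $a_1<\cdots<a_k$.

The following theorem is due to Karlin \cite{Karlin64}, \cite[p.~211]{Karlin}; see also \cite[Theorem 1.2]{Khare}. The case $r=1$ is trivial.

\begin{theorem}[Karlin]\label{thm:karlin}
If $\theta>0$ and $\theta\in\cW_r$ then the kernel $(t-y)_+^{\theta-1}$ is {\rm TP}$_r$ on $\bR^2$.
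\end{theorem}

\section{The Covariance Operator for a General Order}\label{sec:cov}

\subsection{The test statistic and its limiting null distribution}

Let $X_1,\ldots,X_n$ be i.i.d.\ positive random variables. The null hypothesis $H_0$ is that their distribution is $Gamma(\alpha,\lambda)$ for some $\lambda>0$, where $\alpha$ is known. By a \emph{weight} we shall always mean a finite measure $w$ on $(0,\infty)$ that has infinite support and finite moments of all positive orders. Set $Y_i=\alpha X_i/\overline X_n$, and define
$$
Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big[\cJ_\nu(tY_i)-H(t)\big],\qquad T_n^2=\int_0^\infty Z_n^2(t)\dd w(t).
$$
Our $Y_i$ are $\alpha$ times those of \cite{HR}. On this scale, the weight used there is $w_*=Gamma(\alpha,\alpha)$.

Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto $\{1,x\}^\perp$. Integration by parts gives $\langle\cJ_\nu(t\,\cdot),x-\alpha\rangle=tH'(t)$, so the function $g_t=\Pi\cJ_\nu(t\,\cdot)$ is
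\begin{equation}\label{gt}
g_t(x)=\cJ_\nu(tx)-H(t)-\alpha^{-1}(x-\alpha)\,tH'(t).
\end{equation}
The next result is a routine extension of the limit theorem in \cite{HR}.

\begin{proposition}\label{prop:limit}
Under $H_0$, $Z_n$ converges in distribution in $L^2(w)$ to a centered Gaussian process with covariance function
\begin{align}
K(s,t)=\langle g_s,g_t\rangle&=K_0(s,t)-H(s)H(t)-\alpha^{-1}st\,H'(s)H'(t)\label{K}\\
&=\sum_{l=2}^\infty\frac{v_l(s)v_l(t)}{l!\,(\alpha)_l},\label{Kseries}
\end{align}
where $v_l(t)=(-t)^lH^{(l)}(t)$. The same series, summed over $l\ge0$, equals $K_0(s,t)$.
\end{proposition}

\begin{proof}
We may take $\lambda=1$. Let $a_n=\alpha/\overline X_n$. By Taylor's theorem and (\ref{bessel}),
$$
Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big[\cJ_\nu(tX_i)-H(t)\big]+\sqrt n\,(a_n-1)\cdot\frac1n\sum_{i=1}^ntX_i\cJ_\nu'(tX_i)+\varrho_n(t),
$$
where $|\varrho_n(t)|\le Ct^2\sqrt n\,(a_n-1)^2\,n^{-1}\sum X_i^2$. The average in the second term converges in $L^2(w)$ to $tH'(t)$, and $\sqrt n(a_n-1)=-\alpha^{-1}\sqrt n(\overline X_n-\alpha)+o_P(1)$. Hence $Z_n(t)=n^{-1/2}\sum g_t(X_i)+o_P(1)$ in $L^2(w)$, and the Central Limit Theorem in Hilbert space applies.

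By the Rodrigues formula for the Laguerre polynomials and $l$ integrations by parts, $\langle\cJ_\nu(t\,\cdot),L_l^{(\alpha-1)}\rangle=v_l(t)/l!$. Since $\|L_l^{(\alpha-1)}\|^2=(\alpha)_l/l!$, both series follow from Parseval's identity.
\end{proof}

By (\ref{K}) and (\ref{kummerasy}), Lemma \ref{lem:scale} remains valid with $K$ in place of $K_0$.

\subsection{Eigenvalues and eigenfunctions of the covariance operator}

Let $\cS$ be the integral operator on $L^2(w)$ with kernel $K$. For $l\ge2$, the $l$th Taylor coefficient of $g_t$ is a nonzero multiple of $t^l$. Hence the functions $g_t$, $t>0$, are linearly independent, and every matrix $(K(t_i,t_j))$ with distinct $t_i>0$ is positive definite. It follows that $\cS$ has infinitely many positive eigenvalues $\delta_1\ge\delta_2\ge\cdots$. Let $\phi_1,\phi_2,\ldots$ be corresponding real orthonormal eigenfunctions.

The $\delta_k$ are also the positive eigenvalues of the operator
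$$
\tS_wf=\int_0^\infty\langle f,g_t\rangle\,g_t\dd w(t)
$$
on $L^2(P_0)$; this standard duality is used for the BHEP test in \cite{EEHOR}. The corresponding orthonormal eigenfunctions $f_k$ are orthogonal to $1$ and $x$, and
\begin{equation}\label{dual}
\begin{aligned}
\phi_k(t)&=\delta_k^{-1/2}\int_0^\infty\cJ_\nu(tx)f_k(x)\dd P_0(x),\\
f_k(x)&=\delta_k^{-1/2}\int_0^\infty g_t(x)\phi_k(t)\dd w(t).
\end{aligned}
\end{equation}
We use (\ref{dual}) to define $\phi_k$ and $f_k$ on all of $[0,\infty)$, whatever the support of $w$. Both are smooth, $\phi_k$ is bounded, and all of their derivatives of positive order are bounded.

We say that the \emph{oscillation property} (O$_k$) holds if
$$
\Phi_k(\bs t)=\det\big(\phi_i(t_j)\big)_{i,j\le k}
$$
does not take both signs on $\Delta_k$. Apart from the normalization of signs, this is the property obtained in \cite{HR} for $\theta=0$ and $w=w_*$.

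If $\theta\notin\bN_0$, we denote by $q$ the least positive integer such that $\theta\notin\cW_q$. Thus $q=1$ if $\theta<0$, and $q=\lceil\theta\rceil+1$ if $\theta>0$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $\nu\ge-1/2$, and $r\ge1$. The following are equivalent:
\begin{itemize}
\item[(a)] $\theta\in\cW_r$.
\item[(b)] $K$ is {\rm TP}$_r$ on $(0,\infty)^2$.
\item[(c)] For every weight, $\delta_1>\delta_2>\cdots>\delta_{r+1}$.
\item[(d)] For some weight and some choice of eigenfunctions, {\rm(O$_1$)},\,\ldots,\,{\rm(O$_r$)} hold.
\end{itemize}
If these conditions hold then $K$ is {\rm STP}$_r$ and, for every weight and every $k\le r$, $\Phi_k$ has no zero on $\Delta_k$.

If $\theta\notin\bN_0$ then {\rm(O$_q$)} fails for every weight. Moreover, every weight can be changed, by adding at most $2q$ point masses, into one for which $\delta_q=\delta_{q+1}$.
\end{theorem}

\begin{remark}
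We outline the proof. Under (a), the representation (\ref{beta}) reduces the problem to Karlin's theorem. If (a) fails then $q\le r$, and there are two separate arguments. In Subsection \ref{sub:osc}, we show that the sign of $\Phi_q$ at infinity is opposite to that of an average of $\Phi_q$ against a positive function. In Subsection \ref{sub:rep}, we find a negative minor of $K$ whose rows and columns have all but one point in common. Such a minor yields a weight for which $\phi_q$ has $q$ zeros, and adding mass at those zeros forces two eigenvalues to meet.
\end{remark}

\begin{proof}[Proof of the assertions of Theorem \ref{thm:main} under condition (a)]
Let $k\le r$, $\bs t\in\Delta_k$, and let $0\le l_1<\cdots<l_k$ be integers. We claim that $\det(v_{l_i}(t_j))>0$. If $\theta=0$ then $v_l(t)=t^le^{-t}$, and the claim is clear. If $\theta>0$ then, by (\ref{beta}),
$$
v_l(t)=Ct^{-\nu}\int_0^\infty(t-y)_+^{\theta-1}y^{l+\alpha-1}e^{-y}\dd y.
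$$
The determinant $\det\big((t_i-y_j)_+^{\theta-1}\big)$ is nonnegative by Theorem \ref{thm:karlin}. It is triangular and positive when $y_1<t_1<y_2<\cdots<y_k<t_k$. The claim now follows from (\ref{comp}). By (\ref{Kseries}) and the Cauchy--Binet formula, both $K$ and $K_0$ are STP$_r$.

The rest is the argument of Kellogg \cite{Pinkus}. The $k$th exterior power of $\cS$ is the operator on $L^2(\Delta_k,w^{\otimes k})$ with the strictly positive kernel $K[\bs s,\bs t]$. By the Perron--Jentzsch theorem, its largest eigenvalue $\delta_1\cdots\delta_k$ is simple, and the eigenfunction $\Phi_k$ has one sign almost everywhere. Simplicity gives $\delta_k>\delta_{k+1}$. Finally, the identity
$$
\delta_1\cdots\delta_k\,\Phi_k(\bs s)=\int_{\Delta_k}K[\bs s,\bs t]\,\Phi_k(\bs t)\dd w^{\otimes k}(\bs t)
$$
holds for every $\bs s\in\Delta_k$, so $\Phi_k$ has a constant strict sign.
\end{proof}

\subsection{The failure of the oscillation property}\label{sub:osc}

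Let $u_k(s)=(-1)^kg_s^{(k)}(0)$. By (\ref{gt}),
$$
u_0(s)=1-H(s)+sH'(s),\qquad \alpha u_1(s)=s\big[H'(s)-H'(0)\big],
$$
and $u_k(s)=s^k/(\nu+1)_k$ for $k\ge2$. Each $u_k$ vanishes at least to second order at $0$.

\begin{lemma}\label{lem:cheb}
If $\theta>0$ is not an integer then $\det(u_{i-1}(s_j))_{i,j\le q}>0$ for all $\bs s\in\Delta_q$.
\end{lemma}

\begin{proof}
As $s\to\infty$, $u_k(s)/s^k$ has a positive limit, so the determinant is positive at $L\bs s$ for large $L$. It remains to show that it never vanishes. Suppose then that a nontrivial combination
$$
u=au_0+b\,\alpha u_1+\sum_{k=2}^{q-1}c_ks^k
$$
has $q$ distinct positive zeros. Clearly $(a,b)\ne(0,0)$. Since $u(0)=u'(0)=0$, Rolle's theorem shows that
$$
u^{(q)}=[a(q-1)+bq]\,H^{(q)}+(a+b)\,sH^{(q+1)}
$$
has at least two positive zeros. By (\ref{beta}), $H^{(q)}$ has none, so $a+b\ne0$. Set $y=[a(q-1)+bq]/(a+b)$.

By Kummer's transformation, $e^sH^{(q)}(s)$ is a nonzero multiple of ${}_1F_1(\theta;\nu+1+q;s)=\sum m_ls^l$, where all $m_l>0$. Hence $e^su^{(q)}(s)$ is a nonzero multiple of
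\begin{equation}\label{descartes}
\sum_{l=0}^\infty m_l(y-\tau_l)s^l,\qquad\hbox{where }\tau_0=0,\quad\tau_l=\frac{l(\alpha+q)}{l+\theta-1}\quad(l\ge1).
\end{equation}
If $\theta>1$ then $\tau_l$ is strictly increasing, so the coefficients in (\ref{descartes}) change sign at most once.

If $\theta<1$ then $q=2$, and $\tau_l>1$ for $l\ge1$. By (\ref{beta}),
$$
u_0(s)=E\sum_{l\ge2}\frac{e^{-sB}(sB)^l}{l!},\qquad \alpha u_1(s)=E\sum_{l\ge2}l\,\frac{e^{-sB}(sB)^l}{l!},
$$
so $\alpha u_1>2u_0>0$ on $(0,\infty)$. As $u$ has a positive zero, $a=-cb$ with $c>2$. Then $y=(c-2)/(c-1)\in(0,1)$, and the coefficients again change sign only once.

In both cases, Descartes' rule of signs allows (\ref{descartes}) at most one positive zero. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:osc}
If $\theta\notin\bN_0$ then, for every weight and every choice of eigenfunctions, $\Phi_q$ takes both signs on $\Delta_q$.
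\end{proposition}

\begin{proof}
For $\theta<0$, this follows from (\ref{dual}) and Lemma \ref{lem:tail}(ii). Let $\theta>0$ and suppose, after changing the sign of $\phi_1$ if necessary, that $\Phi_q\ge0$. In the determinants below, $1\le i,j\le q$ and $0\le k\le q-1$.

By (\ref{dual}), $(-1)^kf_i^{(k)}(0)=\delta_i^{-1/2}\int u_k\phi_i\dd w$. Since $\Phi_q$ has norm $1$ in $L^2(\Delta_q,w^{\otimes q})$, Lemma \ref{lem:cheb} and (\ref{comp}) give
\begin{equation}\label{wronsk}
\det\big((-1)^kf_i^{(k)}(0)\big)>0.
\end{equation}
Let $a_{ik}$ be the $k$th Taylor coefficient of $e^{-x}f_i(x)$. Multiplication by $e^{-x}$ acts on Taylor coefficients by a unitriangular matrix, so $\det(a_{ik})=\det(f_i^{(k)}(0)/k!)$. By (\ref{wronsk}), this determinant has sign $(-1)^{q(q-1)/2}$.

Fix $\bs t\in\Delta_q$. We expand each $\phi_i(Lt_j)$ to sufficiently many terms by Lemma \ref{lem:tail}(i), and apply the Cauchy--Binet formula. This gives
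$$
\lim_{L\to\infty}L^{q\alpha+q(q-1)/2}\,\Phi_q(L\bs t)=C\det(a_{ik})\,\det\big(t_j^{-\alpha-k}\big)\prod_{k=0}^{q-1}\frac1{\Gamma(\theta-k)}.
$$
The second determinant also has sign $(-1)^{q(q-1)/2}$. In the product, the last factor is negative because $-1<\theta-q+1<0$, and the other factors are positive. So the limit is negative, which contradicts $\Phi_q\ge0$.
\end{proof}

\subsection{Weights with a repeated eigenvalue}\label{sub:rep}

\begin{lemma}\label{lem:minor}
If $\theta\notin\bN_0$ then there exists $\bs t\in\Delta_{q+1}$ such that
\begin{equation}\label{minor}
K\big[(t_1,\ldots,t_q),(t_2,\ldots,t_{q+1})\big]<0.
\end{equation}
\end{lemma}

\begin{proof}
If $\theta<0$ then $q=1$, and $K(s,\cdot)$ takes a negative value by Lemma \ref{lem:tail}(ii) with $f=g_s$.

If $0<\theta\le1/2$ then $q=2$, and the minor is $K(t_1,t_2)K(t_2,t_3)-K(t_2,t_2)K(t_1,t_3)$. Its value at $L\bs t$, multiplied by $L^{2\alpha}$, tends to $-\infty$ by Lemma \ref{lem:scale}.

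Now let $\theta>1/2$. Denote by $(\cdot,\cdot)$ the inner product of $L^2((0,\infty),y^{\alpha-1}\dd y)$, and set $e_t(y)=(t-y)_+^{\theta-1}$. By Lemma \ref{lem:scale}, it suffices to prove (\ref{minor}) for the kernel $(e_s,e_t)$. Write $Q_V$ for the orthogonal projection onto $V^\perp$. The minor in question equals the Gram determinant of $e_{t_2},\ldots,e_{t_q}$ multiplied by
\begin{equation}\label{condcov}
(-1)^{q-1}\big(e_{t_1},Q_Ue_{t_{q+1}}\big),\qquad U=\mathrm{span}\{e_{t_2},\ldots,e_{t_q}\}.
\end{equation}
We shall take $t_1$ small, $t_{q+1}=2$, and the other points near $1$.

Let $p\ge1$ be the integer with $p-\frac12<\theta\le p+\frac12$; then $p=q-1$ or $p=q-2$. The map $t\mapsto e_t$ has $p-1$ continuous derivatives in $L^2$. The span $V$ of its derivatives of orders $0,\ldots,p-1$ at $t=1$ consists of the functions $(1-y)_+^{\theta-1}\pi(z)$, where $z=1/(1-y)$ and $\pi$ is a polynomial of degree less than $p$. Hence, for $0<y<1$ and one such $\pi$,
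$$
Q_Ve_2(y)=(1-y)^{\theta-1}\chi(z),\qquad\chi(z)=(1+z)^{\theta-1}-\pi(z).
$$
The function $\chi$ is orthogonal to all polynomials of degree less than $p$ with respect to a positive density on $(1,\infty)$. So it has $p$ distinct zeros $z_1,\ldots,z_p$ in that interval. By the remainder formula for polynomial interpolation, there exists $\zeta>1$ such that
$$
\chi(1)=\frac{(\theta-1)\cdots(\theta-p)}{p!}\,(1+\zeta)^{\theta-1-p}\prod_{i=1}^p(1-z_i).
$$
The numerator is negative if $p=q-1$ and positive if $p=q-2$. In either case, $(-1)^{q-1}\chi(1)<0$. Since $e_{t_1}$ is nonnegative and supported on $(0,t_1)$, we can fix $t_1<1$ so small that
\begin{equation}\label{limitsign}
(-1)^{q-1}(e_{t_1},Q_Ve_2)<0.
\end{equation}

If $p=q-1$, let $t_2,\ldots,t_q\to1$. Divided differences converge to derivatives, so $Q_U\to Q_V$, and (\ref{condcov}) is eventually negative.

If $p=q-2$, we need one more point. For $h>0$, let $\rho_h$ be $e_{1+h}$ minus its Taylor polynomial of degree $p-1$ in $h$, which belongs to $V$. As $h\to0$, $h^{-p}\rho_h$ converges almost everywhere to a nonzero multiple of $(1-y)_+^{\theta-1-p}$, which is not in $L^2$. By Fatou's lemma, $h^{-p}\|\rho_h\|\to\infty$. So the unit vectors $\rho_h/\|\rho_h\|$ tend to $0$ almost everywhere, and hence weakly. As $V$ is finite-dimensional, $Q_V\rho_h/\|Q_V\rho_h\|$ also tends weakly to $0$. Thus (\ref{limitsign}) remains true for small $h$ when $V$ is replaced by $V+\bR e_{1+h}$. We fix such an $h<1$, set $t_q=1+h$, and let $t_2,\ldots,t_{q-1}\to1$ as before.
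\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
If (a) fails then $q\le r$, so (d) fails by Proposition \ref{prop:osc}, and (b) fails by Lemma \ref{lem:minor}. It remains to add point masses to a given weight $w$ so that $\delta_q=\delta_{q+1}$. This also disproves (c).

Take $\bs t$ from Lemma \ref{lem:minor}, and let $\Sigma=(K(t_i,t_j))_{i,j\le q}$. Then $(-1)^{i+j}(\Sigma^{-1})_{ij}>0$; this is clear for $q=1$, and for $q>1$ it holds because $K$ is STP$_{q-1}$. For $\epsilon>0$, set
$$
b_1=1,\quad b_i=(-1)^{i-1}\epsilon\ \ (2\le i\le q),\qquad c=\Sigma^{-1}b,\qquad f=\sum_{i=1}^qc_ig_{t_i}.
$$
Then $c_i/b_i>0$ and $\langle f,g_{t_i}\rangle=b_i$ for $i\le q$. By Cramer's rule, as $\epsilon\to0$, $\langle f,g_{t_{q+1}}\rangle$ tends to $(-1)^{q-1}/\det\Sigma$ times the minor (\ref{minor}). We can therefore fix $\epsilon$ so that $\langle f,g_t\rangle$ alternates strictly in sign at $t_1,\ldots,t_{q+1}$.

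Let $w_1$ place mass $c_i/b_i$ at $t_i$, $i\le q$, and let $W=\mathrm{diag}(c_i/b_i)$. Then $\tS_{w_1}f=f$, and the nonzero eigenvalues of $\tS_{w_1}$ are those of $W\Sigma$. Conjugation by $\mathrm{diag}((-1)^i)$ turns $(W\Sigma)^{-1}$ into a matrix with positive entries that fixes the positive vector $(|c_i|)$. By Perron's theorem, $1$ is a simple eigenvalue of $\tS_{w_1}$, and it is the $q$th largest.

Let $w_2=w_1+\eta w$. Since $\tS_{w_2}\to\tS_{w_1}$ in norm as $\eta\to0$, for small $\eta>0$ the $q$th eigenfunction $\phi_q$ for the weight $w_2$ also alternates at $t_1,\ldots,t_{q+1}$. So it has $q$ distinct positive zeros $z_1,\ldots,z_q$. Denote its eigenvalue by $\delta$.

Now add to $w_2$ a mass $\mu\ge0$ at each $z_i$, and denote the resulting eigenvalues by $\delta_k(\mu)$. Since $\langle f_q,g_{z_i}\rangle=0$, $\delta$ remains an eigenvalue for all $\mu$. Each $\delta_k(\mu)$ is continuous and nondecreasing, and $\delta_q(\mu)\to\infty$ because the $g_{z_i}$ are linearly independent. Let $\mu_0$ be the largest $\mu$ with $\delta_q(\mu)=\delta$. For $\mu>\mu_0$ we have $\delta_q(\mu)>\delta$, and hence $\delta_{q+1}(\mu)\ge\delta$. Letting $\mu\downarrow\mu_0$ gives $\delta_q(\mu_0)=\delta_{q+1}(\mu_0)$. Dividing this weight by $\eta$, we obtain $w$ plus at most $2q$ point masses.
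\end{proof}

\section{Eigenvalues of Large Multiplicity}\label{sec:mult}

By Theorem \ref{thm:main}, if $\theta\in\bN_0$ then all the $\delta_k$ are simple for every weight. For the remaining $\theta\ge0$, no bound on the multiplicities survives.

\begin{theorem}\label{thm:mult}
Suppose that $\theta>0$ is not an integer. For every weight $w$ and every $m\ge2$, one can add finitely many point masses to $w$ so that $\cS$ has a positive eigenvalue of multiplicity at least $m$.
\end{theorem}

\subsection{Flexible matrices}

We need multiplicities that persist under approximation, an idea due to Arnold and Colin de Verdi\`ere \cite{CdV}. Fix $m$. All matrices and neighborhoods in the following definitions are real and symmetric.

Call $A$ \emph{flexible} if there exists $C$ such that, for every $A'$ in some neighborhood of $A$, there is a diagonal matrix $D$ with $\|D\|\le C$ and $\dim\ker(A'-D)\ge m$. Flexibility is an open condition that does not depend on the diagonal of $A$. It is preserved by $A\mapsto\pm EAE$ for invertible diagonal $E$. Also, $A$ is flexible if the Schur complement of some invertible principal block of $A$ is flexible. Indeed, taking that complement is continuous, preserves the nullity, and commutes with changes in the retained diagonal entries.

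Call a function $\psi$ on $(0,\infty)$ \emph{flexible} if, for some distinct real numbers $x_i$, the matrix with off-diagonal entries $\psi(|x_i-x_j|)$ is flexible.

\begin{lemma}\label{lem:flex}
(i) For every $\gamma>0$, the function $x^{-\gamma}$ is flexible.

(ii) If $\psi$ is smooth on $(0,\infty)$, $\psi(0+)=\infty$, and $\psi''$ is flexible, then $\psi$ is flexible.
\end{lemma}

\begin{proof}
We first show that a flexible matrix exists. Let $N=m(m+1)/2$. Choose an $N\times m$ matrix $U$ such that the outer products of its rows with themselves form a basis of the symmetric $m\times m$ matrices. After multiplying $U$ on the right by an invertible matrix, we may assume that $U^\top U=I$. Let $A=I-UU^\top$, and write matrices in blocks according to the range of $U$ and its orthogonal complement. Near $(A',D)=(A,0)$, the Schur complement of the second block of $A'-D$ is a smooth function with values in the symmetric $m\times m$ matrices. It vanishes at $(A,0)$, where its derivative in $D$ is the bijection $D\mapsto-U^\top DU$. By the Implicit Function Theorem, $A$ is flexible.

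To prove (i), we shall represent each index of $A$ by a small cluster of points.

\smallskip
\emph{Step 1: The shape of a cluster.} For $z_1<\cdots<z_k$, let $c_i=\prod_{l\ne i}(z_i-z_l)^{-1}$ be the coefficients of the divided difference. Let $M$ have off-diagonal entries $|z_i-z_l|^{-\gamma}$, with its diagonal determined by $Mc=0$. We claim that the $z_i$ can be chosen so that $M$ has rank $k-1$.

This is clear for $k=1$. Given such $z_1,\ldots,z_k$, adjoin $z_{k+1}=L$, and let $L\to\infty$. The new coefficients are $c_i'=c_i/(z_i-L)$ for $i\le k$, and $c'_{k+1}\sim L^{-k}$. So the leading $k\times k$ block of the new matrix $M'$ tends to $M$, while
$$
M'_{k+1,k+1}=\frac1{c'_{k+1}}\sum_{i=1}^kc_i(L-z_i)^{-\gamma-1}\sim\frac{(\gamma+1)_{k-1}}{(k-1)!}\,L^{-\gamma}.
$$
The other entries in the last row are $O(L^{-\gamma})$. Hence the Schur complement of $M'_{k+1,k+1}$ tends to $M$. For large $L$, the singular matrix $M'$ therefore has rank $k$, which proves the claim. Since $c$ spans $\ker M$ and $c_1\ne0$, deleting the first row and column of $M$ leaves an invertible matrix.

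\smallskip
\emph{Step 2: The interactions between clusters.} There are nonzero polynomials $\pi_1,\ldots,\pi_N$ such that
\begin{equation}\label{multipole}
\pi_a(\partial_x)\,\pi_b(\partial_y)\,(y-x)^{-\gamma}\big|_{x=a,\,y=b}=A_{ab},\qquad1\le a<b\le N.
\end{equation}
Indeed, take $\pi_1=1$, and suppose that $\pi_1,\ldots,\pi_{b-1}$ have been chosen. The function $F_a(y)=\pi_a(\partial_x)(y-x)^{-\gamma}|_{x=a}$ is analytic on $(a,\infty)$ and unbounded as $y\downarrow a$. Hence $F_1,\ldots,F_{b-1}$ are linearly independent near $b$, and so are their Taylor series at $b$. The linear map $\pi\mapsto(\pi(\partial)F_a(b))_{a<b}$ is therefore onto. It also has a nontrivial kernel, so a nonzero $\pi_b$ exists.

\smallskip
\emph{Step 3: The limit.} For each $a$, take points $z_i$ from Step 1 with $k=\deg\pi_a+1$, and form the cluster $\{a+hz_i\}$, where $h>0$ is small. In $\pi_a(\partial)$, replace each $\partial^l$ by $l!$ times the divided difference at the first $l+1$ points of the cluster. Let $c^a$ be the resulting vector of coefficients. As $h\to0$, $h^{k-1}c^a$ tends to a nonzero multiple of $c$.

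Consider the matrix with off-diagonal entries $|x-y|^{-\gamma}$, indexed by the points of all the clusters. Choose its diagonal so that the block of the $a$th cluster annihilates $c^a$. This block is then $h^{-\gamma}(M+o(1))$. We now write the associated quadratic form in a new basis, in which the first coordinate vector of each cluster is replaced by $c^a$.

In this basis, all entries between different clusters remain bounded as $h\to0$. The entry between $c^a$ and $c^b$, $a\ne b$, tends to $A_{ab}$ by (\ref{multipole}). The entries between $c^a$ and its own cluster vanish. By Step 1, the block indexed by the remaining coordinate vectors has an inverse of size $O(h^\gamma)$. Hence the off-diagonal entries of the Schur complement of that block converge to those of $A$, and the complement is flexible for small $h$. It equals $ESE$, where $S$ is the corresponding Schur complement in the original basis and $E=\mathrm{diag}(c_1^a)$. This proves (i).

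\smallskip
For (ii), let $x_a$ be points that exhibit the flexibility of $\psi''$. We repeat Step 3 for $\psi$, with clusters $\{x_a,x_a+h\}$ and vectors $c^a=(-1,1)/h$. All four entries of each diagonal block equal $\psi(h)$, which tends to $\infty$. The off-diagonal entries of the Schur complement therefore tend to $-\psi''(|x_a-x_b|)$.
\end{proof}

\subsection{The construction of the weight}

Call $A$ \emph{positively flexible} if, for every $A'$ in some neighborhood of $A$, there is a diagonal $D$ with positive diagonal entries and $\dim\ker(A'-D)\ge m$. This condition is open and is preserved by $A\mapsto EAE$. The bound on $D$ in the definition of flexibility gives the following fact.
\begin{itemize}
\item[($*$)] If the off-diagonal entries of $A_L$ converge to those of a flexible matrix, and its diagonal entries tend to $+\infty$, then $A_L$ is positively flexible for large $L$.
\end{itemize}

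\begin{proof}[Proof of Theorem \ref{thm:mult}]
We claim that it suffices to find distinct points $t_i>0$ such that either $\Sigma=(K(t_i,t_j))$, or a principal submatrix of $\Sigma^{-1}$, is positively flexible.

For small $\eta>0$, let $\Sigma_\eta$ have entries $\langle(I-\eta\tS_w)^{-1}g_{t_i},g_{t_j}\rangle$, so that $\Sigma_\eta\to\Sigma$ as $\eta\to0$. Add to $\eta w$ masses $\mu_i>0$ at the points $t_i$, and set $W=\mathrm{diag}(\mu_i)$. For the new weight, $\tS f=f$ holds if and only if $f=(I-\eta\tS_w)^{-1}\sum c_ig_{t_i}$ with $c=W\Sigma_\eta c$. Thus the eigenvalue $1$ has multiplicity
$$
\dim\ker(\Sigma_\eta-W^{-1})=\dim\ker(\Sigma_\eta^{-1}-W).
$$
If $\Sigma$ is positively flexible, we can choose $\eta$ and $W$ to make this number at least $m$. Suppose instead that the submatrix of $\Sigma^{-1}$ with index set $F$ is positively flexible. Eliminating the indices outside $F$ from $\Sigma_\eta^{-1}-W$ leaves $A'-\mathrm{diag}(\mu_i)_{i\in F}$, where $A'$ does not depend on the $\mu_i$, $i\in F$. If $\eta$ is small and the other masses are large then $A'$ is arbitrarily close to that submatrix. So we can again choose $W$ as required. Division of the weight by $\eta$ proves the claim.

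By (\ref{R}), there is an even function $\psi$ such that
\begin{equation}\label{stationary}
(st)^{\alpha/2}R(s,t)=\psi\big(\log(t/s)\big).
\end{equation}

\emph{The case $\theta\le1/2$.} By (\ref{R2F1}), $\psi(u)=\sum_ka_ke^{-(k+\alpha/2)u}$ for $u>0$, where $a_k>0$ and $a_k\sim Ck^{-2\theta}$. Hence $\psi(0+)=\infty$, and $\psi''(u)\sim Cu^{2\theta-3}$ as $u\downarrow0$. Multiplying the points given by Lemma \ref{lem:flex}(i) by a small factor, we see that $\psi''$ is flexible. By Lemma \ref{lem:flex}(ii), so is $\psi$. Thus some matrix with off-diagonal entries $R(t_i,t_j)$ is flexible. By Lemma \ref{lem:scale} and ($*$), the matrix $(K(Lt_i,Lt_j))$ is positively flexible for large $L$.

\smallskip
\emph{The case $\theta>1/2$.} Now $\psi$ is continuous and decays exponentially. By (\ref{R}), it is a multiple of the autocorrelation of the function $e^{-\alpha u/2}(1-e^{-u})_+^{\theta-1}$. Its Fourier transform is therefore
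$$
\widehat\psi(\xi)=c_0\left|\frac{\Gamma(\alpha/2+\mathrm i\xi)}{\Gamma(\alpha/2+\theta+\mathrm i\xi)}\right|^2,\qquad c_0>0,
$$
which is positive and is asymptotic to $c_0|\xi|^{-2\theta}$ at infinity. For $h>0$, let $\Lambda_h$ be the operator on $\ell^2(\mathbb Z)$ with entries $c_0^{-1}h^{1-2\theta}\psi(h(k-l))$. By Poisson summation, its symbol is the continuous positive function
$$
\sigma_h(\xi)=c_0^{-1}h^{-2\theta}\sum_{l\in\mathbb Z}\widehat\psi\big((\xi+2\pi l)/h\big),\qquad|\xi|\le\pi.
$$
As $h\to0$, the term $l=1$ keeps $\sigma_h$ bounded away from $0$, and
$$
\sigma_h(\xi)\to\sigma(\xi)=\sum_{l\in\mathbb Z}|\xi+2\pi l|^{-2\theta},\qquad\xi\ne0.
$$
By dominated convergence, $(\Lambda_h^{-1})_{kl}\to b_{k-l}$, where the $b_k$ are the Fourier coefficients of $1/\sigma$.

Clearly $b_0>0$. We next show that
\begin{equation}\label{bk}
b_k\sim-\pi^{-1}\Gamma(2\theta+1)\sin(\pi\theta)\,|k|^{-1-2\theta},\qquad|k|\to\infty.
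\end{equation}
The Fourier coefficients of $|2\sin(\xi/2)|^{2\theta}$ are
$$
\frac{(-1)^k\,\Gamma(2\theta+1)}{\Gamma(\theta+k+1)\,\Gamma(\theta-k+1)},
$$
and they satisfy (\ref{bk}) by the reflection formula. Near $0$ we have $1/\sigma=|\xi|^{2\theta}/(1+|\xi|^{2\theta}\tau(\xi))$, with $\tau$ smooth. So the difference $1/\sigma-|2\sin(\xi/2)|^{2\theta}$ is smooth on the circle except at $0$, where its $l$th derivative is $O(|\xi|^{2\theta+\beta-l})$ with $\beta=\min(2,2\theta)>1$. For $l=\lfloor2\theta\rfloor+2$, this derivative is integrable and the lower derivatives are continuous. The Fourier coefficients of the difference are thus $O(|k|^{-l})=o(|k|^{-1-2\theta})$, which proves (\ref{bk}).

The constant in (\ref{bk}) is nonzero because $\theta$ is not an integer. Take points $x_i$ from Lemma \ref{lem:flex}(i) with $\gamma=1+2\theta$, and let $F=\{\lfloor Lx_i\rfloor\}$. By ($*$), applied to $L^{1+2\theta}(b_{k-l})_{k,l\in F}$, we can fix $F$ so that $(b_{k-l})_{k,l\in F}$ is positively flexible. The $F$-block of $\Lambda_h^{-1}$ is then positively flexible for some $h>0$.

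Since $\Lambda_h$ is bounded, positive, and invertible, the inverses of its finite sections converge strongly to $\Lambda_h^{-1}$. Hence the $F$-block of the inverse of the section $|k|,|l|\le N'$ is positively flexible for some $N'$. By (\ref{stationary}) and Lemma \ref{lem:scale}, the same is true of the $F$-block of $\Sigma^{-1}$ for the points $t_k=L'e^{hk}$, $|k|\le N'$, when $L'$ is large.
\end{proof}

\begin{remark}
The failure of oscillation in Theorem \ref{thm:main} applies to the gamma weight $w_*$ itself. Our multiple eigenvalues, on the other hand, are produced by adding point masses. We do not know whether $w_*$ itself has a simple spectrum when $\theta\notin\bN_0$.
\end{remark}

\section{The Components of the Test}\label{sec:comp}

In this section, $w=w_*$. Since $\sum(Y_i-\alpha)=0$, we have $Z_n(t)=n^{-1/2}\sum g_t(Y_i)$. By (\ref{dual}), this gives a decomposition into components in the manner of Durbin and Knott \cite{DK}:
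$$
T_n^2=\sum_{k=1}^\infty\delta_kU_{n,k}^2,\qquad U_{n,k}=\frac1{\sqrt n}\sum_{i=1}^nf_k(Y_i).
$$
By Proposition \ref{prop:limit}, $V_{n,k}=U_{n,1}^2+\cdots+U_{n,k}^2$ is asymptotically $\chi^2_k$ under $H_0$. We consider the test that rejects when $V_{n,k}$ exceeds the corresponding $\chi_k^2$ critical value, at a fixed level in $(0,1)$.

Let $\cA_k$ be the class of densities $p\ne p_0$ on $(0,\infty)$ that have mean $\alpha$ and cross $p_0$ at most $k+1$ times. This means that $(0,\infty)$ splits into at most $k+2$ intervals on which $p-p_0$ is alternately nonnegative and nonpositive. By scale invariance, fixing the value of a finite mean is no restriction.

\begin{theorem}\label{thm:comp}
Let $\alpha>0$, $\nu\ge-1/2$, $w=w_*$, and $r\ge1$. The following are equivalent:
\begin{itemize}
\item[(a)] $\theta-2\in\cW_r$.
\item[(b)] For each $k\le r$, the test based on $V_{n,k}$ is consistent against every $p\in\cA_k$.
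\end{itemize}
\end{theorem}

\begin{proof}
We begin with a criterion for consistency. Suppose that the $X_j$ have a density $p$ with mean $\alpha$. As $f_i$ is Lipschitz, $n^{-1/2}U_{n,i}\to\int f_ip$ almost surely. So the test is consistent if $\int f_ip\ne0$ for some $i\le k$. Suppose instead that all these integrals vanish and that $p$ has finite variance. A Taylor expansion as in Proposition \ref{prop:limit} then shows that $(U_{n,1},\ldots,U_{n,k})$ has a centered Gaussian limit, so the test is not consistent.

For $\bs x\in\Delta_{k+2}$, let $D_k(\bs x)$ be the determinant of the functions $1,x,f_1,\ldots,f_k$ at the points of $\bs x$.

\smallskip
\emph{(a) implies (b).} For $y>0$, set $\ell_y=\Pi(\cdot-y)_+$ and $\Psi_i(y)=\langle f_i,\ell_y\rangle$. The norm of $\ell_y$ decays exponentially in $y$. By Taylor's formula, $g_t=\int_0^\infty t^2\cJ_\nu''(ty)\,\ell_y\dd y$. Consequently,
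\begin{equation}\label{second}
\begin{aligned}
\tS_wf&=\int_0^\infty\!\!\int_0^\infty\kappa(y,z)\,\langle f,\ell_y\rangle\,\ell_z\dd y\dd z,\\
\delta_if_i''(x)&=\int_0^\infty\kappa(x,y)\,\Psi_i(y)\dd y,
\end{aligned}
\end{equation}
where
$$
\kappa(y,z)=C\int_0^\infty\cJ_{\nu+2}(ty)\,\cJ_{\nu+2}(tz)\,t^{\alpha+3}e^{-\alpha t}\dd t.
$$
Up to scaling, $\kappa$ is the kernel (\ref{K0}) with parameters $(\alpha+4,\nu+2)$, for which $\theta$ becomes $\theta-2$. By the first part of the proof of Theorem \ref{thm:main}, $\kappa$ is STP$_r$.

Let $G_N(y,z)=\langle\tS_w^N\ell_y,\ell_z\rangle$. The kernel $\langle(\cdot-y)_+,(\cdot-z)_+\rangle$ is totally positive of all orders on $\bR^2$, by Theorem \ref{thm:karlin} and (\ref{comp}). On $(0,\infty)$, the functions $(x+2)_+$ and $(x+1)_+$ have the same span as $1$ and $x$. Hence $G_0[\bs y,\bs z]$ is the minor of that kernel at $(-2,-1,\bs y)$ and $(-2,-1,\bs z)$, divided by a positive Gram determinant. So $G_0$ is TP$_r$. By (\ref{second}), $G_{N+1}$ is the composition of $G_0$, $\kappa$, and $G_N$. Thus every $G_N$ is TP$_r$.

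Let $k\le r$. Since $\theta\in\cW_r$, we have $\delta_k>\delta_{k+1}$. For $N\ge1$, $G_N(y,z)=\sum_i\delta_i^N\Psi_i(y)\Psi_i(z)$, and the Cauchy--Binet formula gives
$$
0\le\lim_{N\to\infty}\frac{G_N[\bs y,\bs z]}{(\delta_1\cdots\delta_k)^N}=\det\big(\Psi_i(y_j)\big)\det\big(\Psi_i(z_j)\big),\qquad\bs y,\bs z\in\Delta_k.
$$
So the continuous function $\det(\Psi_i(y_j))$ has one sign. It is not identically zero, because the functions $\Psi_i''=f_ip_0$ are linearly independent. By (\ref{second}) and (\ref{comp}), $\det(f_i''(x_j))$ has no zero on $\Delta_k$. By Rolle's theorem, $D_k$ has no zero on $\Delta_{k+2}$.

Now let $p\in\cA_k$ cross $p_0$ at $x_1<\cdots<x_l$, where $l\le k+1$. Consider the determinant of the first $l+1$ functions in the list $1,x,f_1,f_2,\ldots$ at the points $x,x_1,\ldots,x_l$. As a function of $x$, it vanishes only at the $x_j$, and it changes sign at each of them. Its integral against $p-p_0$ is therefore nonzero. Since $p$ and $p_0$ have the same mass and mean, and $\int f_ip_0=0$, we obtain $\int f_ip\ne0$ for some $i\le k$.

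\smallskip
\emph{(b) implies (a).} Suppose that (a) fails, and let $k\le r$ be the least integer with $\theta-2\notin\cW_k$. We show first that $D_k$ takes both signs. By (\ref{dual}),
\begin{equation}\label{phitaylor}
\phi_i^{(l)}(0)=\frac{(-1)^l\langle f_i,x^l\rangle}{\delta_i^{1/2}(\nu+1)_l},
\end{equation}
which vanishes for $l=0,1$. Moreover, up to an affine function of $x$, $f_i(x)$ equals
\begin{equation}\label{ftransform}
\delta_i^{-1/2}\int_0^\infty\cJ_\nu(tx/\alpha)\,\phi_i(t/\alpha)\dd P_0(t).
\end{equation}

If $\theta<2$ then $k=1$. We differentiate (\ref{ftransform}) twice and apply Lemma \ref{lem:tail}(ii), with parameters $(\alpha+4,\nu+2)$, to the smooth function $t^{-2}\phi_1(t/\alpha)$. Since $f_1$ is not affine, $f_1''$ takes both signs, and hence so does $D_1$.

If $\theta>2$ then $k=\lceil\theta\rceil-1$. Suppose, after changing the sign of $f_1$ if necessary, that $D_k\ge0$. Apply (\ref{comp}) to the systems $1,x,f_1,\ldots,f_k$ and $1,x,\ldots,x^{k+1}$. The matrix of inner products is block triangular, so $\det(\langle f_i,x^l\rangle)>0$, where $1\le i\le k$ and $2\le l\le k+1$. By (\ref{phitaylor}), $\det(\phi_i^{(l)}(0))$ has sign $(-1)^{k(k-1)/2}$. The determinant of the functions $1,x,x^{-\alpha-2},\ldots,x^{-\alpha-k-1}$ has the same sign on $\Delta_{k+2}$. We now expand (\ref{ftransform}) by Lemma \ref{lem:tail}(i), as in Proposition \ref{prop:osc}. For large $L$, the sign of $D_k(L\bs x)$ is that of $\prod_{l=2}^{k+1}1/\Gamma(\theta-l)$. This product is negative, which is a contradiction.

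So there is a segment in $\Delta_{k+2}$ at whose endpoints $D_k$ has opposite signs. In $D_k$, replace evaluation at $x_j$ by averaging over $I_j=[x_j-h,x_j+h]$. For small $h$, the $I_j$ are disjoint subsets of $(0,\infty)$ along the whole segment, and the new determinant still changes sign. At one of its zeros, we obtain a nonzero step function $\sum c_j1_{I_j}$ whose Lebesgue integrals against $1,x,f_1,\ldots,f_k$ all vanish. For small $\epsilon>0$, the function $p=p_0+\epsilon\sum c_j1_{I_j}$ is a density in $\cA_k$ with finite variance. By the criterion above, the test is not consistent against it.
\end{proof}

\begin{remark}
The number $k+1$ of crossings cannot be increased, whatever the order $\nu$. Indeed, any $k+3$ disjoint compact intervals carry a nonzero step function orthogonal to $1,x,f_1,\ldots,f_k$. Thus the components have the best possible crossing property for all $k$ exactly when $\nu\in\{\alpha+1,\alpha+2,\ldots\}$.

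For $\nu=\alpha-1$, the order used in \cite{BT,HR}, the full statistic is consistent \cite{HR}. Nevertheless, its leading component misses some density that crosses the null density only twice. For the exponential distribution, the smallest order that removes this defect is $\nu=2$.
\end{remark}

\end{document}
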